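# A Short Proof of the Generalization Bound for Local Color Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perceptual color differences can be approximated by learning one Mahalanobis-like metric in each of several regions of the space of RGB pairs. Perrot, Habrard, Muselet and Sebban proved a generalization bound for this method, for bounded i.i.d. examples and regions treated as fixed. Their proof combines a stability analysis in each region with two concentration inequalities. In this paper, we prove the same bound, with the same constants and under the same assumptions, by a single induction on the number of examples. The induction step rests on the fact that the maximum and the minimum of two numbers add up to their sum. The only probabilistic inequalities used are those of Jensen and Markov. The argument also gives a smaller bound, which grows at most like the square root of the number of regions.

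**Keywords:** Metric learning, Generalization bound, Color difference

## 1 Introduction

Tasks such as image segmentation need a color distance that agrees with human perception, which the Euclidean distance between rendered RGB values does not provide. Perrot et al. [12] proposed to learn such a distance. They split the pairs of colors into $K+1$ regions and fit one matrix per region by regularized least absolute deviation. Their main theorem states that, for fixed regions and $n$ bounded i.i.d. training pairs, the true error of the learned metrics exceeds the empirical error by at most $O(1/\sqrt n)$ with high probability.

Their proof follows the structure of the algorithm. It bounds the error in each region by uniform stability and McDiarmid's inequality. It then controls the number of examples per region with the Bretagnolle-Huber-Carol inequality and ends with a union bound. Eight auxiliary lemmas are used along the way.

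We show that the regions need not be studied separately. Our contribution has two parts.

- First, we give a direct proof of a uniform deviation bound for absolute values of linear forms of bounded i.i.d. vectors. Bounds of this type are known. The point is the proof, which is one induction and invokes no concentration, symmetrization or contraction theorem.
- Second, we write the loss of all $K+1$ metrics as the absolute value of one linear form. The theorem of [12] follows, through a smaller bound.

Section 2 reviews the existing proof techniques and says what we borrow from them. Section 3 gives the setting and the statements, and Section 4 contains the complete proofs.

## 2 Related Work

### 2.1 Uniform stability

Bousquet and Elisseeff [2] showed that an algorithm generalizes when its loss depends little on any one training example. Jin et al. [5] brought this idea to metric learning, and it underlies the proof in [12]. Much sharper bounds for stable algorithms are now available [11]. They take the stability constant of the whole algorithm as input. In [12], however, stability is established region by region, with a constant that depends on the random number of examples in the region. We use no stability property.

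### 2.2 Uniform convergence

Another approach is to control all models of bounded norm at once through Rademacher complexity [1]. Kakade et al. [6] treat linear predictors with Lipschitz losses in this way, and Cao et al. [3] treat a single global metric. Up to constants, our Lemma 1 follows from this theory. We have not seen it applied to the theorem of [12], but it is the natural competitor to our proof. It has four stages: McDiarmid's inequality [9], symmetrization with a ghost sample and random signs, the contraction inequality [7], and an estimate of a Rademacher average.

Several of our ingredients come from earlier work. Viewing a squared Mahalanobis distance as an inner product is standard, as is bounding the learned matrix by comparison with the zero matrix; see [3] and Lemma B of [12]. Treating one example at a time while carrying an offset inside the supremum is the method of Meir and Zhang [10], extended by Maurer [8]. Contraction inside a convex function is due to Ledoux and Talagrand [7], and Golowich et al. [4] use it with the exponential. The hyperbolic cosine of the norm is the potential used by Pinelis [13] for vector-valued martingales.

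Our simplification comes from the form of the loss. For the absolute value, contraction reduces to the identity $\max+\min=\text{sum}$. This identity can be applied directly to the true and empirical errors, which supply the maximum and the minimum respectively. The resulting recursion is solved by the hyperbolic cosine, so one induction replaces all four stages.

## 3 Generalization of local metrics

We first recall the model of [12] and then state the results.

### 3.1 Local metric learning algorithm

An example is a triplet $z=(\mathbf x,\mathbf x',y)$. The colors $\mathbf x,\mathbf x'$ lie in the normalized RGB cube $[0,1/\sqrt3]^3$, so that $\|\mathbf x-\mathbf x'\|\le1$. The number $y\in[0,\Delta_{\max}]$ is their reference distance $\Delta E_{00}$. The training sample $T=(z_1,\dots,z_n)$ is drawn i.i.d. from a distribution $P$.

The support of $P$ is partitioned into regions $C_0,\dots,C_K$ with $K\ge1$, and $j(z)$ denotes the index of the region containing $z$. As in the analysis of [12], the regions are fixed independently of $T$.¹ Let $D_j\le 1$ be the supremum of $\|\mathbf x-\mathbf x'\|$ over $C_j$, and let $T_j$ consist of the $n_j$ training examples in $C_j$. The loss of a $3\times3$ matrix and its empirical risk on $T_j$ are

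$$
l(\mathbf M_j,z)=\left|(\mathbf x-\mathbf x')^T\mathbf M_j(\mathbf x-\mathbf x')-y^2\right|,
\qquad
\hat\varepsilon_{T_j}(\mathbf M_j)=\frac1{n_j}\sum_{z\in T_j}l(\mathbf M_j,z),
$$

with $\hat\varepsilon_{T_j}=0$ if $T_j$ is empty. Given parameters $\lambda_j>0$, the algorithm returns $\mathbf M=(\mathbf M_0,\dots,\mathbf M_K)$, where $\mathbf M_j$ solves

$$
\arg\min_{\mathbf M_j\succeq0}\ \hat\varepsilon_{T_j}(\mathbf M_j)+\lambda_j\|\mathbf M_j\|_{\mathcal F}^2 \tag{1}
$$

and $\|\cdot\|_{\mathcal F}$ is the Frobenius norm. In [12], the true and empirical errors are the averages of the per-region risks with weights $P(C_j)$ and $n_j/n$ respectively. Equivalently,

$$
\varepsilon(\mathbf M)=\mathbb E_{z\sim P}\,l(\mathbf M_{j(z)},z),
\qquad
\hat\varepsilon_T(\mathbf M)=\frac1n\sum_{i=1}^n l(\mathbf M_{j(z_i)},z_i).
$$

¹ The regions of [12] come from $K$-means. The proof there treats them as fixed: it takes $(n_0,\dots,n_K)$ to be multinomial and each $T_j$ to be i.i.d. within its region. This holds, for instance, when the clustering uses independent patches. Neither that proof nor ours accounts for a dependence of the regions on $T$.

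### 3.2 Theoretical study

**Deviation bound for linear forms.** The probabilistic part of the argument involves neither matrices nor regions.

**Lemma 1 (Uniform deviation).** *Let $\mathbf v,\mathbf v_1,\dots,\mathbf v_n$ be i.i.d. vectors in a finite-dimensional Euclidean space with $\|\mathbf v\|\le b$, where $b>0$, and let $0<\delta<1$. With probability at least $1-\delta$, every vector $\mathbf w$ satisfies*

$$
\mathbb E|\langle\mathbf w,\mathbf v\rangle|-\frac1n\sum_{i=1}^n|\langle\mathbf w,\mathbf v_i\rangle|
\le b\,\|\mathbf w\|\sqrt{\frac{8\ln(2/\delta)}n}.
$$

The bound holds for all $\mathbf w$ simultaneously, so it applies to a vector learned from the sample. It does not depend on the dimension, so this vector can hold all $K+1$ matrices.

**Generalization bound for the learned metrics.** Inequality (3) below is Theorem 1 of [12].

**Theorem 1.** *In the setting of Section 3.1, let $\mathbf M$ be learned by solving (1) in each region, and let $0<\delta<1$. Put $D=\max_{1\le j\le K}D_j$, $\lambda=\min_{0\le j\le K}\lambda_j$ and $L_B=\max\{\Delta_{\max}/\sqrt\lambda,\Delta_{\max}^2\}$. With probability at least $1-\delta$,*

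$$
\varepsilon(\mathbf M)\le\hat\varepsilon_T(\mathbf M)+4\Delta_{\max}\sqrt{\left(\frac{KD^4+1}{\lambda}+\Delta_{\max}^2\right)\frac{\ln(2/\delta)}n}, \tag{2}
$$

*and consequently*

$$
\begin{aligned}
\varepsilon(\mathbf M)\le{}&\hat\varepsilon_T(\mathbf M)+L_B\sqrt{\frac{2(K+1)\ln2+2\ln(2/\delta)}n}+\frac{2(KD^4+1)}{\lambda n}\\
&+\left(\frac{4(KD^4+1)}\lambda+\Delta_{\max}\left(\frac{2(KD^2+1)}{\sqrt\lambda}+2(K+1)\Delta_{\max}\right)\right)\sqrt{\frac{\ln\frac{4(K+1)}\delta}{2n}}.
\end{aligned} \tag{3}
$$

Both bounds converge in $O(1/\sqrt n)$. With the other parameters fixed, the deviation term grows at least linearly in $K$ in (3), and at most like $\sqrt K$ in (2).

## 4 Theoretical analysis

We prove Lemma 1 in Section 4.1 and Theorem 1 in Section 4.2.

### 4.1 Deviation bound for linear forms

We need one classical inequality on Euclidean norms.

**Lemma A.** *For all vectors $\mathbf s$ and $\mathbf u$,*

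$$
\cosh\|\mathbf s+\mathbf u\|+\cosh\|\mathbf s-\mathbf u\|\le2\cosh\|\mathbf s\|\cosh\|\mathbf u\|.
$$

*Proof.* The function $f(r)=\cosh\sqrt r=\sum_{k\ge0}r^k/(2k)!$ is convex on $[0,\infty)$. Let $r=\|\mathbf s\|^2+\|\mathbf u\|^2$. Then $c\mapsto f(r+c)+f(r-c)$ is even and convex on $[-r,r]$, hence nondecreasing in $|c|$. At $c=2\langle\mathbf s,\mathbf u\rangle$ it equals the left-hand side. At $c=2\|\mathbf s\|\|\mathbf u\|$ it equals $\cosh(\|\mathbf s\|+\|\mathbf u\|)+\cosh(\|\mathbf s\|-\|\mathbf u\|)$, which is the right-hand side. ∎

*Proof of Lemma 1.* By homogeneity, we may take $b=1$ and bound the deviation by $\eta=\sqrt{8\ln(2/\delta)/n}$ on the ball $\|\mathbf w\|\le1$. Put $t=\eta/4$ and $m(\mathbf w)=\mathbb E|\langle\mathbf w,\mathbf v\rangle|$, and define

$$
G_k(\mathbf w)=\sum_{i=1}^k\bigl(m(\mathbf w)-|\langle\mathbf w,\mathbf v_i\rangle|\bigr),
\qquad
\Phi_k(\mathbf s)=\max_{\|\mathbf w\|\le1}e^{\langle\mathbf w,\mathbf s\rangle+tG_k(\mathbf w)}.
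$$

We show by induction on $k$ that

$$
\mathbb E\,\Phi_k(\mathbf s)\le2(\cosh2t)^k\cosh\|\mathbf s\|\qquad\text{for every vector }\mathbf s. \tag{4}
$$

For $k=0$, this reads $e^{\|\mathbf s\|}\le2\cosh\|\mathbf s\|$. For $k\ge1$, fix $\mathbf s$ and write

$$
g(\mathbf w)=e^{\langle\mathbf w,\mathbf s\rangle+tG_{k-1}(\mathbf w)},
\qquad
A_\pm(\mathbf u)=\Phi_{k-1}(\mathbf s\pm2t\mathbf u).
$$

Let $\mathbb E_{\mathbf v}$ denote the expectation over $\mathbf v$ alone. For every $\mathbf w$ in the unit ball,

$$
\begin{aligned}
2g(\mathbf w)\,e^{t(m(\mathbf w)-|\langle\mathbf w,\mathbf v_k\rangle|)}
&\le g(\mathbf w)e^{2tm(\mathbf w)}+g(\mathbf w)e^{-2t|\langle\mathbf w,\mathbf v_k\rangle|} &&(5.1)\\
&\le\mathbb E_{\mathbf v}\bigl[g(\mathbf w)e^{2t|\langle\mathbf w,\mathbf v\rangle|}\bigr]+g(\mathbf w)e^{-2t|\langle\mathbf w,\mathbf v_k\rangle|} &&(5.2)\\
&\le\mathbb E_{\mathbf v}\max\{A_+(\mathbf v),A_-(\mathbf v)\}+\min\{A_+(\mathbf v_k),A_-(\mathbf v_k)\}. &&(5.3)
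\end{aligned}
$$

Step (5.1) is $2\alpha\beta\le\alpha^2+\beta^2$, and (5.2) is Jensen's inequality. For (5.3), the definition of $\Phi_{k-1}$ gives $g(\mathbf w)e^{\pm2t\langle\mathbf w,\mathbf u\rangle}\le A_\pm(\mathbf u)$ for every $\mathbf u$. The larger of these two left-hand sides is $g(\mathbf w)e^{2t|\langle\mathbf w,\mathbf u\rangle|}$, and the smaller is $g(\mathbf w)e^{-2t|\langle\mathbf w,\mathbf u\rangle|}$.

Line (5.3) does not depend on $\mathbf w$, so it bounds $2\Phi_k(\mathbf s)$. The functions $A_\pm$ are determined by $\mathbf v_1,\dots,\mathbf v_{k-1}$, so replacing $\mathbf v_k$ by $\mathbf v$ does not change the expectation of the minimum. Therefore

$$
\begin{aligned}
2\,\mathbb E\,\Phi_k(\mathbf s)
&\le\mathbb E\bigl[A_+(\mathbf v)+A_-(\mathbf v)\bigr] &&(6.1)\\
&\le2(\cosh2t)^{k-1}\,\mathbb E\bigl[\cosh\|\mathbf s+2t\mathbf v\|+\cosh\|\mathbf s-2t\mathbf v\|\bigr] &&(6.2)\\
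&\le4(\cosh2t)^k\cosh\|\mathbf s\|. &&(6.3)
\end{aligned}
$$

Step (6.1) uses $\max+\min=\text{sum}$. Step (6.2) is the induction hypothesis, applied for each fixed value of $\mathbf v$. Step (6.3) is Lemma A together with $\|\mathbf v\|\le1$. This proves (4).

Finally, take $k=n$ and $\mathbf s=\mathbf 0$. Markov's inequality and $\cosh2t\le e^{2t^2}$ give

$$
\Pr\Bigl[\max_{\|\mathbf w\|\le1}G_n(\mathbf w)>n\eta\Bigr]
\le e^{-tn\eta}\,\mathbb E\,\Phi_n(\mathbf 0)
\le2e^{2nt^2-tn\eta}=2e^{-n\eta^2/8}=\delta. \qquad ∎
$$

### 4.2 Generalization bound for the learned metrics

*Proof of Theorem 1.* Write $\Delta=\Delta_{\max}$ and $a=(KD^4+1)/\lambda$. We work in the Euclidean space $(\mathbb R^{3\times3})^{K+1}\times\mathbb R$. To a tuple $\mathbf M$ and an example $z\in C_j$ we associate

$$
\mathbf w=\bigl(D_0^2\mathbf M_0,\dots,D_K^2\mathbf M_K,\ \Delta^2\bigr),
\qquad
\mathbf v=\Bigl(\mathbf 0,\dots,\frac{(\mathbf x-\mathbf x')(\mathbf x-\mathbf x')^T}{D_j^2},\dots,\mathbf 0,\ -\frac{y^2}{\Delta^2}\Bigr),
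$$

where the displayed block of $\mathbf v$ is in position $j$, and $0/0$ is read as $0$. Then $l(\mathbf M_j,z)=|\langle\mathbf w,\mathbf v\rangle|$ and $\|\mathbf v\|\le\sqrt2$. By Lemma 1, with probability at least $1-\delta$, every tuple $\mathbf M$ satisfies

$$
\varepsilon(\mathbf M)-\hat\varepsilon_T(\mathbf M)\le4\sqrt{\Bigl(\sum_{j=0}^KD_j^4\|\mathbf M_j\|_{\mathcal F}^2+\Delta^4\Bigr)\frac{\ln(2/\delta)}n}. \tag{7}
$$

For the learned tuple, comparing the objective (1) at $\mathbf M_j$ and at $\mathbf 0$ gives $\lambda_j\|\mathbf M_j\|_{\mathcal F}^2\le\hat\varepsilon_{T_j}(\mathbf 0)\le\Delta^2$. Since $\sum_jD_j^4\le KD^4+1$, the sum over $j$ in (7) is at most $a\Delta^2$. This proves (2).

It remains to compare constants. With $\tau=\sqrt{\ln(2/\delta)/(2n)}$, the deviation term in (2) is

$$
\tau\sqrt{32a\Delta^2+32\Delta^4}\ \le\ (4a+6\Delta^2)\,\tau\ =\ 2\Delta^2\tau+(4a+4\Delta^2)\,\tau,
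$$

because $(4a+6\Delta^2)^2=16a^2+48a\Delta^2+36\Delta^4$. Since $L_B\ge\Delta^2$, the term of (3) containing $L_B$ is at least $2\Delta^2\tau$. Since $K\ge1$, the last term of (3) is at least $(4a+4\Delta^2)\tau$. Hence (2) implies (3). ∎

## 5 Conclusion

We have proved the generalization bound of Perrot et al., in their setting of fixed regions and bounded i.i.d. examples, from one induction and one elementary inequality on norms. The algorithm enters only through the estimate $\|\mathbf M_j\|_{\mathcal F}^2\le\Delta_{\max}^2/\lambda_j$. The result therefore also covers any approximate solver whose objective value is no worse than that of the zero matrix. Since (7) holds for all tuples at once, the parameters $\lambda_j$ may moreover be tuned on the training sample.

Two directions are left open. The induction step relies on the absolute loss, and a general Lipschitz loss would call for the usual contraction argument. It would also be useful to have an equally short analysis when the regions are learned from the same sample as the metrics.
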